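\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\bX}{\mathbf X}
\newcommand{\bW}{\mathbf W}
\newcommand{\bpsi}{\boldsymbol\psi}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Exact Minimax Designs for Online Equivalence Experiments:\\
Isotropy, Randomization, and Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online experiment with $q$ treatment factors can be stopped once there is enough evidence that the norm of the treatment effect is below a threshold $\Delta$. Yu, Zhao and Zhu (2026) showed that a block-orthogonal isotropic design with a radial e-value is first-order minimax for this task, for fixed $q$, deterministic designs and a vanishing separation between the hypotheses. We prove that this pair is \emph{exactly} minimax once the sample size satisfies $n\Delta^2\ge C_0q$, where $C_0$ is an absolute constant. The result holds at every separation, covers randomized designs, identifies all optimal designs and quantifies the loss of the others. The order of the condition is sharp: if $n\Delta^2\le q/5$, a randomized design does strictly better at every separation. We also find in closed form the first-order minimax growth over all adaptive designs with the same information budget. For small separations it is $q$ times the isotropic growth. A two-stage design attains it and remains asymptotically optimal for estimation when the effect exceeds the threshold.
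\end{abstract}

\section{Introduction}

A multifactor online experiment consumes traffic for as long as it runs. When the treatments have no practically relevant effect, the experimenter wants to establish this quickly. When they do have one, the data should estimate it well. \citet{YZZ} formulated the first goal as a joint choice of an allocation and an e-value, judged by worst-case expected log-growth under a trace budget on the information matrix. Their main result (their Theorem~5) concerns a block-orthogonal isotropic design with a radial e-value. The ratio of its growth to the best growth over deterministic designs tends to one as the sample size grows and the separation between the hypotheses shrinks. The same design is universally optimal for estimation, which gives a double optimality.

The two halves of this double optimality have different strengths. The estimation half is exact. The testing half is a limit, obtained by comparison with a two-point information bound that the radial e-value does not attain. It leaves open whether, at a given sample size, some other allocation collects more evidence. It also does not cover a fixed separation, a growing number of factors, or allocations that are drawn at random or chosen from the data.

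The classical route to exact optimality is to average a concave, orthogonally invariant criterion over rotations \citep{Kiefer75}. That route is closed here. The relevant criterion is a divergence between two Gaussian mixtures, and it is not concave in the information matrix. We show that isotropy is in fact a strict local \emph{minimum} of this criterion when information is scarce, and the unique global maximum when information is plentiful.

\textbf{Related work}.
The growth criterion is due to \citet{GHK}, and \citet{PO} study it under group invariance. Optimal equivalence tests for a given experiment are treated by \citet{Romano} and, for e-values in totally positive families, by \citet{KK}. These papers do not optimize the design. That randomization can defeat a symmetric design was discovered by \citet{Kiefer58}, for the local power of tests of a linear hypothesis. For estimating the norm of a regression vector, \citet{MXJ} and \citet{Meisami} determine sample complexities up to constant factors, and the latter separates deterministic, randomized and adaptive designs. Results of that kind do not identify an exact optimizer.

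The max--min game governing adaptive testing goes back to \citet{Chernoff}. See \citet{GK} for bandits, \citet{JK} for membership in a convex set, and \citet{DS} for a general treatment with e-variables. Our adaptive upper bound applies their change-of-measure argument. What we add there is the explicit value for the trace budget, and an e-value that attains it uniformly in the separation, even when the total evidence stays bounded.

\textbf{Our contributions}.
Our first contribution replaces the limit in the main theorem of \citet{YZZ} by an equality (Theorem~\ref{thm:exact}). It holds whenever $n\Delta^2\ge C_0q$, for all separations and against all randomized non-adaptive designs. A stability term shows that block orthogonality and isotropy are necessary as well as sufficient. Exact multi-batch optimality follows (Corollary~\ref{cor:batch}).

Our second contribution shows that the condition cannot be weakened, apart from its constant. For $n\Delta^2\le q/5$ the conclusion fails at every separation (Theorem~\ref{thm:sharp}).

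Our third contribution determines the first-order minimax growth when the design may depend on earlier responses (Theorem~\ref{thm:adaptive}). In the regime of \citet{YZZ} it exceeds their benchmark by the factor $q$. All proofs are in the Appendix.

\section{Preliminaries}

\subsection{Problem Setup}

We use the model of \citet{YZZ}. A run with treatment vector $\mathbf x\in\mathbb R^q$ and blocking vector $\mathbf z$ has response
\[
Y=\mathbf x^\top\bpsi+\mathbf z^\top\boldsymbol\lambda+(\mathbf x\otimes\mathbf z)^\top\boldsymbol\theta+\varepsilon,
\qquad \varepsilon\sim N(0,1),
\]
with independent errors and unrestricted nuisance parameters $(\boldsymbol\lambda,\boldsymbol\theta)$. For $n$ runs, $\bX$ denotes the treatment matrix and $\bW$ the matrix of blocking and interaction columns. Throughout, $q\ge2$ and $n\ge2q$. For a separation $0<\rho\le\Delta$ we test
\[
\mathcal H_0:\|\bpsi\|\ge\Delta
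\qquad\text{against}\qquad
\mathcal H_1(\rho):\|\bpsi\|\le\Delta-\rho .
\]
Every design $D=(\bX,\bW)$ must satisfy the information budget
\begin{equation}\label{eq:budget}
\tr(\bX^\top\bX)\le nq\qquad\text{almost surely}.
\end{equation}
A design is \emph{non-adaptive} if it is deterministic, or is drawn independently of the errors from a law free of the parameters. It is \emph{adaptive} if each run may also depend on earlier responses. It is \emph{block-orthogonal} if $\bX^\top\bW=0$, and \emph{isotropic} if $\bX^\top\bX=nI$.

Treatment levels are restricted only by \eqref{eq:budget}, and we assume that two opposite blocking profiles $\pm\mathbf z_0$ are available. Then every $M\succeq0$ equals $\bX^\top\bX$ for a block-orthogonal design with any number of runs from $2q$ on. To see this, write $M=2\sum_{j\le q}\mathbf x_j\mathbf x_j^\top$, run each $\mathbf x_j$ with both profiles, and put $\mathbf x=0$ in the remaining runs.

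\subsection{The e-Value and GROW Criterion}

An e-variable for $D$ is a nonnegative function $E$ of the realized design and the responses whose expectation is at most one under every null parameter. For a random design the expectation includes the randomization. Its worst-case growth (the GROW criterion) is
\[
\gamma_n(D,E;\rho)=\inf_{\|\bpsi\|\le\Delta-\rho,\ \boldsymbol\lambda,\ \boldsymbol\theta}\ \E_{\bpsi,\boldsymbol\lambda,\boldsymbol\theta}[\log E].
\]
If $P$ is a mixture of null laws and $Q$ a mixture of alternative laws, Jensen's inequality gives the standard entropy bound
\begin{equation}\label{eq:entropy}
\gamma_n(D,E;\rho)\le \E_Q[\log E]\le \KL(Q\|P).
\end{equation}

Put
\[
a=\sqrt n\,\Delta,\qquad b=\sqrt n\,(\Delta-\rho),\qquad \delta=a-b=\sqrt n\,\rho .
\]
Let $\mathrm dv$ be the uniform probability measure on the unit sphere of $\mathbb R^q$, and let $\Lambda(y)=\log\int e^{v^\top y}\dd v$. Under a block-orthogonal isotropic design $D^*$, the statistic $y=\bX^\top\mathbf Y/\sqrt n$ has law $N(\sqrt n\bpsi,I)$. The radial e-value of \citet[Theorem~4]{YZZ} is
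\[
E_n^*=\exp\{(a^2-b^2)/2+\Lambda(by)-\Lambda(ay)\}.
\]
It is the likelihood ratio of $\|y\|$ between the two boundary spheres. It decreases in $\|y\|$, and $\|y\|$ increases stochastically in $\|\bpsi\|$. Hence $E_n^*$ is an e-variable, and
\[
\gamma_n(D^*,E_n^*;\rho)=B_n(\rho):=\KL\big(\chi_q^2(b^2)\,\|\,\chi_q^2(a^2)\big).
\]

\section{Exact Double Optimality for Testing and Estimation}

\subsection{Exact Minimax Optimality for Testing}

We first reduce the choice of design and e-value to a function of one matrix. Let $u$ be uniform on the unit sphere, and let $g\sim N(0,I_q)$ be independent of $u$. For $A\succeq0$, let $P_r^A$ be the law of $rA^{1/2}u+g$, and define
\[
K(A)=\KL(P_b^A\,\|\,P_a^A),
\qquad
A(D)=n^{-1}\bX^\top(I+\bW\bW^\top)^{-1}\bX .
\]
Then $K(I)=B_n(\rho)$ and $\tr A(D)\le q$. The matrix $A(D)$ is the treatment information per run, discounted for overlap with the nuisance columns.

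\begin{lemma}[Reduction to spherical mixtures]\label{lem:reduce}
For every non-adaptive design $D$ and every e-variable $E$ for $D$,
\[
\gamma_n(D,E;\rho)\le\E\,K(A(D))\le n\rho^2/2 .
\]
\end{lemma}

The core of the paper is the following inequality.

\begin{proposition}[Isotropy maximizes the divergence]\label{prop:main}
There are absolute constants $C_0,c_0>0$ such that, if $a^2\ge C_0q$ and $0\le b<a$, then every $A\succeq0$ with $\tr A\le q$ satisfies
\[
K(A)\le K(I)-c_0\,\frac{(a-b)^2}{q}\,\|A^{1/2}-I\|_F^2 .
\]
\end{proposition}

\begin{theorem}[Exact minimax optimality]\label{thm:exact}
Suppose that $n\Delta^2\ge C_0q$ and $0<\rho\le\Delta$. For every non-adaptive design $D$ and every e-variable $E$ for $D$,
\begin{equation}\label{eq:stability}
\gamma_n(D,E;\rho)\le B_n(\rho)-c_0\,\frac{n\rho^2}{q}\,\E\|A(D)^{1/2}-I\|_F^2 .
\end{equation}
Consequently,
\[
\max_{D\ \text{non-adaptive}}\ \max_E\ \gamma_n(D,E;\rho)=\gamma_n(D^*,E_n^*;\rho)=B_n(\rho).
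\]
A non-adaptive design attains this value if and only if it is almost surely block-orthogonal and isotropic.
\end{theorem}

For fixed $q$ and $\Delta$, the ratio that tends to one in \citet[Theorem~5]{YZZ} therefore equals one from some sample size on, and that sample size does not depend on $\rho$. The theorem includes the calibration $\rho=\Delta$, which targets a zero effect. It also allows $q$ to grow proportionally to $n$. By \citet[Theorem~6]{YZZ}, $D^*$ is A-, D- and E-optimal among block-orthogonal designs with the same budget. Under our condition, both halves of the double optimality thus hold at the same finite $n$.

The mechanism is geometric. If the direction of $\bpsi$ were revealed, all matrices of trace $q$ would give the same divergence $n\rho^2/2$. When the design is anisotropic, the null can imitate the alternative better by turning slightly toward the poorly measured directions. The proof shows that, for $a^2\ge C_0q$, this effect outweighs every other consequence of anisotropy.

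\subsection{Necessity of the Sample-Size Condition}

With little information the balance is reversed, in the spirit of \citet{Kiefer58}.

\begin{theorem}[Failure below the threshold]\label{thm:sharp}
Suppose that $n\Delta^2\le q/5$. For every $0<\rho\le\Delta$ there are a randomized, non-adaptive, block-orthogonal design $D$ and an e-variable $E$ for $D$ with $\gamma_n(D,E;\rho)>B_n(\rho)$.
\end{theorem}

The design is a uniformly random rotation of a slightly anisotropic one. Theorems~\ref{thm:exact} and~\ref{thm:sharp} together place the onset of exact optimality at $n\Delta^2\asymp q$, uniformly in the separation.

\section{Sequential Implementation and Adaptive Designs}

Consider batches of sizes $n_1,n_2,\dots$, each satisfying its own budget \eqref{eq:budget}. A strategy chooses the design and a conditional e-variable for each batch from the earlier batches. The running product is then anytime-valid by Ville's inequality. \citet{YZZ} score a strategy by $\mathcal C_T$, the sum over the first $T$ batches of the worst-case growth conditional on the past. Applying Theorem~\ref{thm:exact} conditionally in each batch makes the testing part of their Theorem~7 exact.

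\begin{corollary}[Exact multi-batch optimality]\label{cor:batch}
If $n_t\Delta^2\ge C_0q$ for all $t$, then every strategy satisfies $\mathcal C_T\le\sum_{t\le T}B_{n_t}(\rho)$ pathwise, for all $T$ and $\rho$. Using $D^*$ and $E^*_{n_t}$ in every batch gives equality.
\end{corollary}

In $\mathcal C_T$, the least favourable parameter is chosen anew after each history, so learning the direction of $\bpsi$ earns nothing. This is the sense in which adaptation does not help in \citet[Proposition~3]{YZZ}. The criterion $\gamma_n$ keeps one parameter for the whole experiment, and for it the answer is different. Put $\Delta_1=\Delta-\rho$ and
\[
\zeta=\frac{\sqrt{\Delta_1^2+q(\Delta^2-\Delta_1^2)}-\Delta_1}{q},
\qquad
G_n(\rho)=\frac{nq\zeta^2}{2}.
\]
Thus $\zeta$ is the positive root of $q\zeta^2+2\Delta_1\zeta=\Delta^2-\Delta_1^2$.

Let $\epsilon_n=\{q^2/(n\Delta^2)\}^{1/3}$ and $k=\max\{2q,\lceil n\epsilon_n\rceil\}$. When $4\epsilon_n+4q/n<1$ we have $2k<n$, and we define a two-stage procedure $(D^\dagger,E^\dagger)$ as follows. Both stages are block-orthogonal.
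\begin{enumerate}[(1)]
\item Use $k$ runs with information $kI$ to obtain $\hat\bpsi_1\sim N(\bpsi,I/k)$. Put $\hat u=\hat\bpsi_1/\|\hat\bpsi_1\|$.
\item If $\|\hat\bpsi_1\|>\Delta(1+\sqrt{\epsilon_n})$, give the other runs information $(n-k)I$, and set $E^\dagger=1$.
\item Otherwise put
\[
\tau=\frac{(n-2k)q\zeta}{\Delta_1+q\zeta},
\qquad
N=kI+\frac{\tau\Delta_1}{\zeta}\,\hat u\hat u^\top .
\]
Give the other runs information $N+\tau I$, which has trace $(n-k)q$. With $\hat\bpsi_2$ the least-squares estimator from these runs, set
\[
E^\dagger=\det(I+\tau N^{-1})^{1/2}\exp\Big\{\frac\tau2\Big(\Delta^2-\hat\bpsi_2^\top(I+\tau N^{-1})\hat\bpsi_2\Big)\Big\}.
\]
\end{enumerate}

\begin{theorem}[Adaptive double optimality]\label{thm:adaptive}
Let $0<\rho\le\Delta$.
\begin{enumerate}[(i)]
\item \textbf{Upper bound.} Every adaptive design $D$ and every e-variable $E$ for $D$ satisfy $\gamma_n(D,E;\rho)\le G_n(\rho)$.
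\item \textbf{Attainment.} If $4\epsilon_n+4q/n<1$, then $E^\dagger$ is an e-variable and
\[
\gamma_n(D^\dagger,E^\dagger;\rho)\ge(1-4\epsilon_n-4q/n)\,G_n(\rho).
\]
\item \textbf{Terminal estimation.} Fix $q$, $\Delta$ and $\bpsi$ with $\|\bpsi\|>\Delta$. As $n\to\infty$, $D^\dagger$ is isotropic with probability tending to one. The law of the pooled least-squares estimator is within $o(1)$ of $N(\bpsi,I/n)$ in total variation.
\end{enumerate}
\end{theorem}

The ratio of $G_n(\rho)$ to the non-adaptive ceiling $n\rho^2/2$ is $q\zeta^2/\rho^2$. It equals one at $\rho=\Delta$, exceeds one for every $\rho<\Delta$, and tends to $q$ as $\rho\to0$. The gain comes from moving the budget between factors, which \eqref{eq:budget} permits. If every level is also confined to $[-1,1]$, then \eqref{eq:entropy} applied to two points on a coordinate axis restores the ceiling $n\rho^2/2$.

\section{Conclusion}

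Among non-adaptive designs, block-orthogonal isotropic allocation is exactly and uniquely minimax once $n\Delta^2$ exceeds a constant multiple of $q$. Below a smaller multiple it is not minimax. Adaptation under the same budget multiplies the growth by a factor that approaches $q$ for small separations.

Some questions remain. We have not computed $C_0$, and our proof would give a large value. Theorem~\ref{thm:sharp} relies on randomization, so it does not decide whether isotropy is optimal among deterministic designs below the threshold. The adaptive value is determined only to first order.

\appendix
\section{Appendix: Proofs}

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. A subscript $\kappa$ indicates dependence on $\kappa$.

We have $\nabla\Lambda(y)=\omega(\|y\|)\,y/\|y\|$, where $\omega=I_{q/2}/I_{q/2-1}$ is a ratio of modified Bessel functions. As the mean of $v_1$ under an exponential tilt, $\omega$ is strictly increasing and less than one. The classical expansion $\omega(z)/z=\sum_k2/(z^2+z_k^2)$, over the positive zeros $z_k$ of $J_{q/2-1}$, shows that $\omega(z)/z$ decreases from $1/q$. Hence $\omega'(z)\le\omega(z)/z$, and
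\begin{equation}\label{eq:bessel}
\|\nabla\Lambda\|\le1,
\qquad
0\preceq\nabla^2\Lambda(y)\preceq\min\{1/q,\,1/\|y\|\}\,I .
\end{equation}

\subsection{Proofs of Lemma~\ref{lem:reduce} and Theorem~\ref{thm:exact}}

Apply \eqref{eq:entropy} with $\bpsi$ uniform on the sphere of radius $\Delta$ under $P$, and on that of radius $\Delta-\rho$ under $Q$. Under both, let the nuisance vector be standard normal and independent of $\bpsi$. The design has the same law under $P$ and $Q$. Given $D$ and $\bpsi$, the response has law $N(\bX\bpsi,I+\bW\bW^\top)$, a Gaussian shift with information $nA(D)$. By sufficiency and the chain rule, $\KL(Q\|P)=\E K(A(D))$. Joint convexity of the divergence gives $K(A)\le\delta^2\,\E[u^\top Au]/2\le\delta^2/2$. This proves Lemma~\ref{lem:reduce}.

Inequality \eqref{eq:stability} now follows from Proposition~\ref{prop:main}, which is proved below. If $\gamma_n(D,E;\rho)=B_n(\rho)$, then $A(D)=I$ almost surely. Since $\bX^\top\bX\succeq nA(D)$, the budget forces $\bX^\top\bX=nI$. Then $\bX^\top\{I-(I+\bW\bW^\top)^{-1}\}\bX=0$, so $\bW^\top\bX=0$. Conversely, $E_n^*$ attains $B_n(\rho)$ under any such design. \qed

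\subsection{Proof of Proposition~\ref{prop:main}: preparation}

Define
\[
H_r^A(v)=r\,v^\top(bAu+A^{1/2}g)-\frac{r^2}{2}v^\top Av,
\qquad
\ell_r(A)=\log\int e^{H_r^A(v)}\dd v,
\qquad
L_r(A)=\E\,\ell_r(A).
\]
Thus $\ell_r(A)$ is the log-density of $P_r^A$ with respect to $N(0,I)$, evaluated at $bA^{1/2}u+g$. It follows that
\[
K(A)=L_b(A)-L_a(A),\qquad L_b(A)=\KL(P_b^A\|P_0^A).
\]
Both are invariant under orthogonal conjugation of $A$. By data processing, both are nondecreasing in the Loewner order.

Take $A=\diag(m_i)$ and put
\[
d=d(A)=\frac1q\sum_i\min\{(m_i-1)^2,\,|m_i-1|\}\ \ge\ \frac1q\|A^{1/2}-I\|_F^2 .
\]
It suffices to prove
\begin{equation}\label{eq:goal}
K(A)\le K(I)-c\,\delta^2d\qquad\text{when }\tr A=q .
\end{equation}
Indeed, if $\tr A<q$, add the deficit to the largest eigenvalue. This does not decrease $K$. It leaves at least half of $d$, since the affected term either grows or was the smallest term. From now on $\tr A=q$.

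Write $S=A-I$, $T=\diag(T_i)$ with $T_i=\min(m_i-1,1)$, and $\xi(v)=Tv-(v^\top Tv)v$. Then $\tr S=0$, $\tr(ST)=qd$, $|T_i|\le1$ and $(1+m_i)T_i^2\le3(m_i-1)T_i$. For $v$ uniform on the sphere, $\E v_i^2v_j^2=(1+2\cdot\mathbf 1_{i=j})/\{q(q+2)\}$. Therefore
\begin{equation}\label{eq:moments}
\E\,\xi(v)^\top Av=\frac{qd}{q+2}\ge\frac d2,
\qquad
\E\sum_i(1+m_i)\,v_i^2\,(T_i^2+\|Tv\|^2)\le9d .
\end{equation}
Note also that $\xi_i(v)^2\le2v_i^2(T_i^2+\|Tv\|^2)$.

Small eigenvalues will be raised to a level $\kappa\in(0,1/2]$, chosen separately in the two lemmas below. Put $\tilde m_i=\max(m_i,\kappa)$, $\tilde A=\diag(\tilde m_i)$ and $h_i=\tilde m_i^{-1/2}-1$. Both $h_i^2$ and $|h_i+(m_i-1)/2|$ are at most $C_\kappa(m_i-1)T_i$. Each raised eigenvalue contributes at least $1/4$ to $qd$. Hence
\begin{equation}\label{eq:clip}
\tr(\tilde A-A)\le4\kappa qd,
\qquad
\Big|\sum_ih_i\Big|+\sum_ih_i^2\le C_\kappa qd .
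\end{equation}
For $0\le t\le1$ define
\[
\sigma_{t,i}=(1+th_i)^2\in[1/q,1/\kappa],
\qquad
\Sigma_t=\diag(\sigma_{t,i}),
\qquad
x_t=bu+\Sigma_t^{1/2}g .
\]
Then $\Sigma_0=I$ and $\Sigma_1=\tilde A^{-1}$. Inequality \eqref{eq:goal} follows by taking $\eta$ from Lemma~\ref{lem:near} and using it in Lemma~\ref{lem:far}.

\subsection{Well-separated spheres}

\begin{lemma}\label{lem:far}
For each $\eta>0$ there is $C(\eta)$ such that \eqref{eq:goal} holds whenever $\delta\ge\eta a$ and $a^2\ge C(\eta)q$.
\end{lemma}

\begin{proof}
\emph{Step 1: a lower bound for $L_a$.}
Given $(u,g)$, draw $v$ with density proportional to $e^{H_a^I(v)}$. The law of $(u,g,v)$ is invariant under simultaneous orthogonal transformations. So $v$ is uniform, $\E[u\mid v]=\alpha v$ and $\E[g\mid v]=\beta v$, for constants with $|\alpha|\le1$ and $|\beta|\le\sqrt q$.

For $0<\epsilon\le1/4$, the map $\Theta(v)=(I-\epsilon T)v/\|(I-\epsilon T)v\|$ is a diffeomorphism of the sphere. Its Jacobian is $\mathrm{Jac}(v)=\det(I-\epsilon T)/\|(I-\epsilon T)v\|^q$. A change of variables and Jensen's inequality give
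\[
L_a(A)-L_a(I)\ge\E\big[H_a^A(\Theta(v))-H_a^I(v)+\log\mathrm{Jac}(v)\big].
\]
Write $e=\Theta(v)-v$. Conditioning on $v$ and using $\E v^\top Av=1$, we find that the right side equals
\begin{equation}\label{eq:gibbs}
-a(a-b\alpha)\,\E e^\top Av-\frac{a^2}2\E e^\top Ae
+a\beta\Big(\frac{\tr A^{1/2}}q-1+\E e^\top A^{1/2}v\Big)+\E\log\mathrm{Jac}(v).
\end{equation}

Since $\|(I-\epsilon T)v\|^{-1}=1+\epsilon v^\top Tv+O(\epsilon^2\|Tv\|^2)$, we have
\[
|e_i+\epsilon\xi_i(v)|\le C\epsilon^2(T_i^2+\|Tv\|^2)|v_i| .
\]
By \eqref{eq:moments},
\[
\E e^\top Av\le-\epsilon d/2+C\epsilon^2d,\qquad \E e^\top(I+A)e\le C\epsilon^2d .
\]
Next, $1-\tr A^{1/2}/q=\|A^{1/2}-I\|_F^2/(2q)$ lies in $[0,d/2]$. Also $e^\top A^{1/2}v=-\|e\|^2/2+e^\top(A^{1/2}-I)v$, whose mean is $O(d)$ by Cauchy--Schwarz. Finally, $\log x\le x-1$ gives
\[
\E\log\mathrm{Jac}(v)\ge\sum_i\Big\{\log(1-\epsilon T_i)-\frac{(1-\epsilon T_i)^2-1}2\Big\}\ge-C\epsilon^2qd .
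\]
As $\delta\le a-b\alpha\le2a$ and $q\le a^2$, expression \eqref{eq:gibbs} is at least $d(\epsilon a\delta/2-C\epsilon^2a^2-Ca\sqrt q)$. Taking $\epsilon$ to be a small absolute multiple of $\delta/a$ yields
\begin{equation}\label{eq:La}
L_a(A)-L_a(I)\ge d\,(c\delta^2-Ca\sqrt q).
\end{equation}

\emph{Step 2: an upper bound for $L_b$.}
If $b=0$ then $L_b=0$, so assume $b>0$. Let $p_t$ be the density of $x_t$, let $\varphi_\Sigma$ be that of $N(0,\Sigma)$, and put $z=\Sigma_1^{1/2}g$. By data processing, $\KL(p_1\|p_0)\le\E\log(\varphi_{\Sigma_1}/\varphi_I)(z)$. Since $p_0(x)=\varphi_I(x)e^{\Lambda(bx)-b^2/2}$,
\[
L_b(\tilde A)=\E\log\frac{p_1(x_1)}{\varphi_{\Sigma_1}(x_1)}
\le\E\log\frac{p_0(x_1)}{\varphi_I(z)}+\E\log\frac{\varphi_{\Sigma_1}(z)}{\varphi_{\Sigma_1}(x_1)}
=\E\Lambda(bx_1)-b^2+\frac{b^2\tr\tilde A}{2q}.
\]
Put $\phi(t)=\E\Lambda(bx_t)$, so that $L_b(I)=\phi(0)-b^2/2$. Monotonicity and \eqref{eq:clip} give
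\[
L_b(A)-L_b(I)\le2\kappa b^2d+\phi(1)-\phi(0).
\]
By permutation symmetry, $\phi'(0)=q^{-1}(\sum_ih_i)\,b\,\E[g^\top\nabla\Lambda(bx_0)]$. Hence $|\phi'(0)|\le C_\kappa b\sqrt q\,d$. By \eqref{eq:bessel}, $\nabla^2\Lambda(y)\preceq(q\|y\|)^{-1/2}I$, so
\[
\phi''(t)\le\frac b{\sqrt q}\,\E\Big[\|u+\Sigma_t^{1/2}g/b\|^{-1/2}\sum_ih_i^2g_i^2\Big].
\]
For a fixed vector $y$ on the first axis, $\|u+y\|^2\ge1-u_1^2\ge u_2^2/(u_1^2+u_2^2)$. The last quantity is the squared sine of a uniform angle. By rotation invariance, $\sup_y\E\|u+y\|^{-1/2}\le C$ over all $y\in\mathbb R^q$. Conditioning on $g$ gives $\phi''(t)\le C_\kappa b\sqrt q\,d$.

Combining these bounds with \eqref{eq:La}, we obtain
\[
K(A)-K(I)\le d\,(-c\delta^2+2\kappa a^2+C_\kappa a\sqrt q).
\]
Choose $\kappa\le c\eta^2/8$, and then take $C(\eta)$ large. The right side is then at most $-c\delta^2d/2$.
\end{proof}

\subsection{Nearby spheres}

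When $\delta$ is small, every error term must be proportional to both $\delta^2$ and $d$. We obtain such bounds from a saddlepoint expansion that is holomorphic in its phase function. The link between spherical integrals and densities of Gaussian quadratic forms is the one used by \citet{KW} for Fisher--Bingham normalizing constants.

\begin{lemma}\label{lem:near}
There are absolute constants $\eta,C>0$ such that \eqref{eq:goal} holds whenever $\delta\le\eta a$ and $a^2\ge Cq$.
\end{lemma}

\begin{proof}
The function $r\mapsto L_r(A)$ on $\mathbb R$ is smooth and maximal at $r=b$. With $\mathcal I_r(A)=-\partial_r^2L_r(A)$, Taylor's formula gives $K(A)=\int_b^a(a-r)\,\mathcal I_r(A)\dd r$. Since $K(A)\le K(\tilde A)$, it suffices to show that
\begin{equation}\label{eq:goal2}
\mathcal I_r(\tilde A)\le\mathcal I_r(I)-cd\qquad\text{for each fixed }r\in[b,a].
\end{equation}
We first fix absolute constants $\kappa$ and $q_0$. We then take $\eta$ small, and finally $a^2/q$ large. In particular, we assume $q\le\eta^2a^2/4$. The constants $C,c$ in the estimates below do not depend on $\eta$.

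Put $j_t=-\partial_r^2\ell_r(\Sigma_t^{-1})$, so that $\mathcal I_r(\tilde A)-\mathcal I_r(I)=\E(j_1-j_0)$. With $H=H_r^{\Sigma_t^{-1}}$, the quantity $j_t$ is the mean of $v^\top\Sigma_t^{-1}v$ minus the variance of $\partial_rH$, both under the density proportional to $e^{H}$. Hence
\begin{equation}\label{eq:crude}
j_t\le q,\qquad |j_t|\le Cq^2(a+\|g\|)^2 .
\end{equation}

\emph{Step 1: the leading term.}
We shall approximate $j_t$ by $1/(u^\top\Sigma_tu)$. For $0<\epsilon\le1$, the vector $w=u-\epsilon\xi(u)$ satisfies $w^\top u=1$ and $|w_i|\le3|u_i|$. By Cauchy--Schwarz, \eqref{eq:moments} and \eqref{eq:clip},
\[
\E\frac1{u^\top\Sigma_1u}\le\E\,w^\top\tilde Aw\le1-\epsilon d+18\epsilon^2d+36\kappa d .
\]
Fix $\epsilon=1/36$ and $\kappa=1/5184$. With $c_1=1/144$,
\begin{equation}\label{eq:leading}
\E\frac1{u^\top\Sigma_1u}\le1-c_1d .
\end{equation}

\emph{Step 2: a good event.}
If $\max_im_i\le q_0$, let $U$ be the whole sphere. Otherwise, let $U$ be the set of unit vectors in which every collection of at least $q/2$ coordinates has sum of squares at least $1/800$.

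In the second case $\Prob(u\notin U)\le2e^{-cq}$. Indeed, outside an event of that probability, a standard normal vector has squared norm at most $2q$ and at most $q/4$ coordinates in $[-0.1,0.1]$. In this case we also have $q>q_0$ and $qd\ge1$, provided $q_0\ge2$. We can therefore fix an absolute $q_0$ such that, in both cases,
\begin{equation}\label{eq:U}
(q+1)\,\Prob(u\notin U)\le c_1d/4 .
\end{equation}
At least half of the $m_i$ are at most $2$, and for these $\sigma_{t,i}\ge1/2$. So in both cases
\[
u^\top\Sigma_tu\ge c_2:=\min(1/q_0,\,1/1600)\qquad(u\in U,\ 0\le t\le1).
\]
Let $\mathcal G=\{u\in U,\ \|g\|\le\eta a\}$. This event is invariant under simultaneous permutation of the coordinates of $u$ and $g$. Gaussian concentration gives $\Prob(\|g\|>\eta a)\le e^{-\eta^2a^2/8}$.

\emph{Step 3: a contour formula.}
Let $g'$ be an independent copy of $g$. Up to a factor free of $r$, $\exp\ell_r(\Sigma_t^{-1})$ equals $\int\varphi_{\Sigma_t}(x_t-rv)\dd v$. By polar coordinates, this is a constant times $r^{2-q}$ times the density at $r^2$ of $\|x_t+\Sigma_t^{1/2}g'\|^2$, with $x_t$ held fixed. By Laplace inversion, that density is $(4\pi\ii)^{-1}\int_{\mathcal L}e^{a^2\Phi_t(\lambda)}\dd\lambda$, where
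\[
\Phi_t(\lambda)=\frac1{2a^2}\Big\{\lambda r^2-\sum_i\Big(\frac{\lambda x_{t,i}^2}{1+\lambda\sigma_{t,i}}+\log(1+\lambda\sigma_{t,i})\Big)\Big\}.
\]
The contour $\mathcal L$ runs from $-\infty-2q\ii$ to $-2q\ii$, up the imaginary axis to $2q\ii$, and on to $-\infty+2q\ii$. Jordan's lemma justifies this contour, because the transform is holomorphic off the negative axis and tends to zero at infinity. Differentiating twice in $r$ gives
\begin{equation}\label{eq:contour}
j_t=-\frac{q-2}{r^2}-\langle\lambda\rangle-r^2\big(\langle\lambda^2\rangle-\langle\lambda\rangle^2\big),
\qquad
\langle\lambda^k\rangle=\frac{\int_{\mathcal L}\lambda^ke^{a^2\Phi_t}\dd\lambda}{\int_{\mathcal L}e^{a^2\Phi_t}\dd\lambda}.
\end{equation}

Let $\mathcal B$ be the Banach space of bounded holomorphic functions on $\{|\lambda|<\kappa/2\}$ that vanish at $0$, with the supremum norm. We compare $\Phi_t$ in $\mathcal B$ with
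\[
\Phi_t^0(\lambda)=\frac12\Big\{\lambda-\sum_i\frac{\lambda u_i^2}{1+\lambda\sigma_{t,i}}\Big\}.
\]
This function satisfies $\|\Phi_t^0\|<1$, $(\Phi_t^0)'(0)=0$ and $(\Phi_t^0)''(0)=u^\top\Sigma_tu$. Put
\[
\pi_i=u_i^2+\frac{1+g_i^2}{\eta^2a^2},\qquad V=\sum_ih_i^2\pi_i .
\]
Then $\sum_i\pi_i\le3$ on $\mathcal G$. Also $\E\pi_i\le2/q$, so $\E V\le Cd$ by \eqref{eq:clip}.

View the $i$th summands of the two phases as functions of $s_i=1+th_i$. We have
\[
\frac{x_{t,i}^2}{a^2}-u_i^2=\Big(\frac{b^2}{a^2}-1\Big)u_i^2+\frac{2b\,s_iu_ig_i}{a^2}+\frac{s_i^2g_i^2}{a^2}.
\]
Here $1-b^2/a^2\le2\eta$, $|u_ig_i|/a\le\eta\pi_i$ and $(1+g_i^2)/a^2\le\eta^2\pi_i$. Moreover $|\lambda\sigma_{t,i}|\le1/2$ on the disc. So the $i$th summand of $\Phi_t-\Phi_t^0$ and its first two $s_i$-derivatives are $O(\eta\pi_i)$. Those of $\Phi_t^0$ are $O(\pi_i)$. The remaining term of $\Phi_t-\Phi_t^0$, namely $\lambda(r^2/a^2-1)/2$, is $O(\eta)$ and free of $t$. By Cauchy--Schwarz, on $\mathcal G$,
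\begin{equation}\label{eq:phase}
\|\partial_t^k(\Phi_t-\Phi_t^0)\|\le C\eta V^{k/2},
\qquad
\|\partial_t^k\Phi_t^0\|\le CV^{k/2}
\qquad(k=0,1,2).
\end{equation}

\emph{Step 4: the saddlepoint expansion.}
For a small absolute $\eta_0$, consider the open set
\[
\Omega=\{\Phi\in\mathcal B:\ \|\Phi\|<2,\ \re\Phi''(0)>c_2/2,\ |\Phi'(0)|<\eta_0\}.
\]
By Cauchy's estimate there is an absolute $y_0\in(0,\kappa/8]$ such that $|\Phi''(\lambda)-\Phi''(0)|\le c_2/4$ whenever $|\lambda|\le2y_0$ and $\|\Phi\|<2$. Let $\eta_0<c_2y_0/4$ and $\Phi\in\Omega$. By Rouch\'e's theorem, $\Phi'$ has exactly one zero $\lambda_*$ in $\{|\lambda|<y_0\}$. This zero is holomorphic in $\Phi$ and satisfies $|\lambda_*|\le4|\Phi'(0)|/c_2$.

Move the segment $[-\ii y_0,\ii y_0]$ to its translate by $\lambda_*$. On the translate,
\[
\re\{\Phi(\lambda_*+\ii y)-\Phi(\lambda_*)\}\le-c_2y^2/8 .
\]
On the two connecting segments, $\re\{\Phi-\Phi(\lambda_*)\}\le-c_2y_0^2/16$ if $\eta_0$ is small enough. Substitute $y=s/a$ and use the bound on $\Phi'''$ from Cauchy's estimate. Uniformly on $\Omega$, for $k=0,1,2$,
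\begin{equation}\label{eq:saddle}
\frac{a^{k+1}}{\ii}\int_{-\ii y_0}^{\ii y_0}(\lambda-\lambda_*)^ke^{a^2\{\Phi(\lambda)-\Phi(\lambda_*)\}}\dd\lambda
=\int_{\mathbb R}(\ii s)^ke^{-\Phi''(\lambda_*)s^2/2}\dd s+O(1/a).
\end{equation}
For $k=0$ the Gaussian integral is bounded away from zero in modulus.

Let $F_a(\Phi)$ be the expression for $j_t$ in \eqref{eq:contour}, with $\Phi_t$ replaced by $\Phi$ and $\mathcal L$ by $[-\ii y_0,\ii y_0]$. For large $a$, \eqref{eq:saddle} shows that $F_a$ is holomorphic on $\Omega$ and that
\[
F_a(\Phi)=-\frac{q-2}{r^2}-\lambda_*+\frac{r^2}{a^2\Phi''(\lambda_*)}+O(1/a).
\]
Define the bounded holomorphic function $F(\Phi)=-\lambda_*+1/\Phi''(\lambda_*)$. Then
\begin{equation}\label{eq:F}
\sup_\Omega|F_a-F|\le C\eta,\qquad F(\Phi_t^0)=\frac1{u^\top\Sigma_tu}.
\end{equation}
On $\mathcal G$, a ball of absolute radius around $\Phi_t^0$ lies in $\Omega$. For small $\eta$, \eqref{eq:phase} places $\Phi_t$ in the concentric ball of half that radius.

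We now bound the rest of $\mathcal L$, on $\mathcal G$ and for small $\eta$. There $x_t^\top\Sigma_tx_t\ge c_2a^2/2$, $\|x_t\|^2\ge a^2/2$ and $r^2\ge a^2/2$. Let $\sigma\in[1/q,1/\kappa]$. For $\lambda=\ii y$ with $|y|\ge y_0$,
\[
|1+\lambda\sigma|\ge1,\qquad \re\frac\lambda{1+\lambda\sigma}=\frac{\sigma y^2}{1+\sigma^2y^2}\ge c\sigma .
\]
On the horizontal rays,
\[
|1+\lambda\sigma|\ge2,\qquad \re\frac\lambda{1+\lambda\sigma}=\frac1\sigma\Big(1-\re\frac1{1+\lambda\sigma}\Big)\ge\frac\kappa2 .
\]
Hence $\re\Phi_t(\lambda)\le-c+\re\lambda/4$ on the rest of $\mathcal L$. By \eqref{eq:saddle}, the integral of $e^{a^2\Phi_t}$ over $[-\ii y_0,\ii y_0]$ has modulus at least $ca^{-1}e^{-C\eta a^2}$. Since $q\le a^2$, for small $\eta$ we conclude that
\begin{equation}\label{eq:trunc}
j_t=F_a(\Phi_t)+O(e^{-ca^2})\qquad\text{on }\mathcal G .
\end{equation}
At $t=0$ the restriction $u\in U$ is not needed, because $u^\top\Sigma_0u=1$. Thus $j_0=1+O(\eta)\ge0$ whenever $\|g\|\le\eta a$.

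\emph{Step 5: the remainder.}
On $\mathcal G$ put $R_t=F_a(\Phi_t)-F(\Phi_t^0)$. Apply Cauchy's estimates on the half-radius balls above. The derivatives of $F$ up to order three are $O(1)$. By \eqref{eq:F}, those of $F_a-F$ up to order two are $O(\eta)$. The chain rule and \eqref{eq:phase} give
\[
|\partial_tR_t|\le C\eta V^{1/2},\qquad |\partial_t^2R_t|\le C\eta V .
\]
At $t=0$, the derivative $\partial_tR_t$ is a linear form in $h=(h_i)$, and the first bound holds for every $h\in\mathbb R^q$. By the permutation invariance of $\mathcal G$,
\[
\E\big[\partial_tR_t|_{t=0}\,\mathbf 1_{\mathcal G}\big]=\frac\beta q\sum_ih_i
\]
for some number $\beta$. Evaluating the form at $h=(1,\dots,1)$, where $V\le3$, shows that $|\beta|\le C\eta$. Taylor's formula and \eqref{eq:clip} now yield
\[
\big|\E[(R_1-R_0)\mathbf 1_{\mathcal G}]\big|\le C\eta d .
\]

On $\mathcal G$, \eqref{eq:F} and \eqref{eq:trunc} give $j_1-j_0=1/(u^\top\Sigma_1u)-1+R_1-R_0+O(e^{-ca^2})$. By \eqref{eq:leading},
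\[
\E\big[\{1/(u^\top\Sigma_1u)-1\}\mathbf 1_{\mathcal G}\big]\le-c_1d+\Prob(\mathcal G^c).
\]
On $\{u\notin U,\ \|g\|\le\eta a\}$ we have $j_1-j_0\le q$. On $\{\|g\|>\eta a\}$ we use \eqref{eq:crude} and Cauchy--Schwarz. Together with \eqref{eq:U}, these bounds give
\[
\mathcal I_r(\tilde A)-\mathcal I_r(I)\le-\tfrac34c_1d+C\eta d+Ca^6e^{-c\eta^2a^2}.
\]
Fix $\eta$ small enough for all the preceding steps and such that $C\eta\le c_1/4$. For $a$ above an absolute constant, it follows that
\begin{equation}\label{eq:notiny}
\mathcal I_r(\tilde A)-\mathcal I_r(I)\le-c_1d/4\qquad\text{whenever }qd\ge a^{-26}.
\end{equation}

\emph{Step 6: very small perturbations.}
Suppose that $0<qd<a^{-26}$. Then $\tilde A=A=I+\sqrt{qd}\,S_0$, where $S_0$ is diagonal, $\tr S_0=0$ and $\|S_0\|_F=1$. Put $\phi(s)=\mathcal I_r(I+sS_0)$ for $|s|\le1/2$. Permutation symmetry gives $\phi'(0)=0$.

All partial derivatives of $H_r^{I+sS_0}(v)$ in $(r,s)$ of order at most five are $O((a+\|g\|)^2)$. A fifth-order derivative of $\ell_r$ is a sum of joint cumulants of at most five of these. Hence $|\phi'''|\le Ca^{10}$.

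So $\{\phi(s)-\phi(0)\}/s^2$ varies by at most $Ca^{-3}\le C/(aq)$ over $0<s\le a^{-13}$. At $s=a^{-13}$ it is at most $-c_1/(4q)$, by \eqref{eq:notiny}. For large $a$ it is therefore at most $-c_1/(8q)$ on the whole interval. Taking $s=\sqrt{qd}$ proves \eqref{eq:goal2}.
\end{proof}

This completes the proof of Proposition~\ref{prop:main}.

\subsection{Proof of Theorem~\ref{thm:sharp}}

Fix a symmetric $S$ with $\tr S=0$ and $\tr S^2=1$. Let $A_s=I+sS$ for $|s|\le1/2$.

\emph{Step 1: two derivatives of $K$.}
The first formula below is a matrix form of the mismatched-estimation identity of \citet{Verdu}. The second parallels the Hessian of mutual information in \citet{PP}.

The sufficient statistic $y=rA_su+A_s^{1/2}g$ has density $\varphi_{A_s}Z_r$, where
\[
Z_r(y)=\int e^{rv^\top y-r^2v^\top A_sv/2}\dd v .
\]
Write $\E_r$ for expectation under this law. Put $\mu_r=\nabla\log Z_r$, $f=\log(Z_b/Z_a)$, $\nu=\mu_a-\mu_b$ and $\mathcal A=\frac12\tr(S\nabla^2)$. We have $\partial_s\varphi_{A_s}=\mathcal A\varphi_{A_s}$ and $\partial_sZ_r=-\mathcal AZ_r$. For smooth $\chi(s,y)$ with derivatives of polynomial growth, integration by parts gives
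\[
\partial_s\E_b\chi=\E_b\mathcal D\chi,\qquad \mathcal D=\partial_s+\mathcal A+\mu_b^\top S\nabla .
\]
From $(\partial_s+\mathcal A)\log Z_r=-\mu_r^\top S\mu_r/2$ we get $\mathcal Df=\nu^\top S\nu/2$ and $\mathcal D\nu=-(\nabla\mu_a)S\nu$. Since $K(A_s)=\E_bf$,
\[
\partial_sK(A_s)=\tfrac12\E_b\,\nu^\top S\nu,
\qquad
\partial_s^2K(A_s)=\tfrac12\E_b\tr\{(S\nabla\nu)^2\}-\E_b\,\nu^\top S(\nabla\mu_a)S\nu .
\]

\emph{Step 2: isotropy is a local minimum.}
Let $s=0$ and $R=\|y\|$. Then $\nu=\alpha(R)y$ with $\alpha>0$, so the first derivative vanishes. The matrix $\nabla\nu$ has tangential eigenvalue $\alpha$ and radial eigenvalue $\beta=(R\alpha)'$. Averaging over the direction of $y$ gives
\[
\E_b\tr\{(S\nabla\nu)^2\}=\frac{\E_b[(q^2-2)\alpha^2+2q\alpha\beta+2\beta^2]}{q(q+2)} .
\]
The density of $R$ has logarithmic derivative $(q-1)/R-R+b\omega(bR)$. Integrate $2\alpha\beta=\{(R\alpha)^2\}'/R$ by parts and use $\omega(z)\le z/q$. This gives
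\[
2\E_b\alpha\beta=\E_b\big[\alpha^2\{R^2-bR\,\omega(bR)-(q-2)\}\big]\ge\Big(1-\frac{b^2}q\Big)\E_b\|\nu\|^2-(q-2)\E_b\alpha^2 .
\]
Since $q^2-2>q(q-2)$, the numerator above strictly exceeds $(q-b^2)\E_b\|\nu\|^2$. Also $\nabla\mu_a\preceq(a^2/q)I$ by \eqref{eq:bessel}, and $\E_b\|S\nu\|^2=\E_b\|\nu\|^2/q$. For $a^2\le q/5$ and $q\ge2$ we obtain
\[
\partial_s^2K(A_s)\big|_{s=0}>\Big\{\frac{q-b^2}{2q(q+2)}-\frac{a^2}{q^2}\Big\}\E_b\|\nu\|^2\ge0 .
\]
Hence $K(A_s)>B_n(\rho)$ for all small $s\ne0$.

\emph{Step 3: the design and the e-value.}
Draw a Haar orthogonal matrix $O$, and use a block-orthogonal design with $\bX^\top\bX=nOA_sO^\top$. Put $y=O^\top\bX^\top\mathbf Y/\sqrt n$ and $E=e^{f(y)}$. Under any parameter with $\sqrt n\|\bpsi\|=r$, the vector $y$ has density $\varphi_{A_s}Z_r$. We know that $\E_ae^f=1$ and $\E_bf=K(A_s)$. It remains to show, for small $s$, that $\E_re^f\le1$ for $r\ge a$ and that $\E_rf\ge\E_bf$ for $r\le b$.

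Both $\E_re^f$ and $\E_rf$ are continuously differentiable in $(r,s)$. At $s=0$, $f$ is strictly decreasing in $R$. For $r>0$, the score $R\omega(rR)-r$ is strictly increasing in $R$. So at $s=0$ both functions have a strictly negative $r$-derivative at every $r>0$.

Next, $f(y)\le a^2+\Lambda(by)-\Lambda(ay)$. This bound is at most $a^2$ and tends to $-\infty$ as $\|y\|\to\infty$. So there is $r_1>a$ with $\E_re^f<1$ for all $r\ge r_1$ and $|s|\le1/2$. For small $s$, the derivative of $\E_re^f$ stays negative on $[a,r_1]$. Thus $E$ is an e-variable.

For $b=0$ the claim on $\E_rf$ is trivial. For $b>0$ and small $s$, the derivative of $\E_rf$ stays negative on $[b/2,b]$, and the strict inequality $\E_rf>\E_bf$ persists on $[0,b/2]$. Therefore $\gamma_n(D,E;\rho)=K(A_s)>B_n(\rho)$. \qed

\subsection{Proof of Theorem~\ref{thm:adaptive}}

(i) Set the nuisance parameters to zero and take $\bpsi=(\Delta_1,0,\dots,0)^\top$. For each sign vector $s=(1,\pm1,\dots,\pm1)^\top$, the point $\bpsi+\zeta s$ has squared norm $\Delta_1^2+2\Delta_1\zeta+q\zeta^2=\Delta^2$. It therefore belongs to the null. By \eqref{eq:entropy} and the chain rule over runs,
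\[
\gamma_n(D,E;\rho)\le\frac{\zeta^2}2\,s^\top\E_{\bpsi}[\bX^\top\bX]\,s .
\]
The average of $ss^\top$ over these sign vectors is $I$. Averaging and using \eqref{eq:budget} gives the bound $nq\zeta^2/2$.

(ii) Condition on a first stage that leads to branch (3). Then $\hat\bpsi_2\sim N(\bpsi,(N+\tau I)^{-1})$. A Gaussian integral in an eigenbasis of $N$ gives
\[
\E[E^\dagger\mid\hat\bpsi_1]=\exp\{\tau(\Delta^2-\|\bpsi\|^2)/2\}.
\]
This is at most one under the null. In branch (2), $E^\dagger=1$. So $E^\dagger$ is an e-variable.

Now let $\|\bpsi\|\le\Delta_1$. In branch (3),
\[
2\E[\log E^\dagger\mid\hat\bpsi_1]=\tau(\Delta^2-\|\bpsi\|^2)-\tau^2\bpsi^\top N^{-1}\bpsi-\big\{\tr(\tau N^{-1})-\log\det(I+\tau N^{-1})\big\}.
\]
The term in braces is at most $q\tau^2/(2k^2)$, because $N\succeq kI$. The component of $\bpsi$ orthogonal to $\hat u$ has norm at most $\|\hat\bpsi_1-\bpsi\|$. Hence
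\[
\tau^2\bpsi^\top N^{-1}\bpsi\le\tau\Delta_1\zeta+\tau^2\|\hat\bpsi_1-\bpsi\|^2/k .
\]
Moreover, $\tau(\Delta^2-\Delta_1^2-\Delta_1\zeta)=\tau\zeta(\Delta_1+q\zeta)=(n-2k)q\zeta^2$. Let $p$ be the probability of branch (2). Since $\E\|\hat\bpsi_1-\bpsi\|^2=q/k$,
\[
2\E\log E^\dagger\ge(1-p)(n-2k)q\zeta^2-\frac{3q\tau^2}{2k^2}.
\]
Markov's inequality gives $p\le q/(k\epsilon_n\Delta^2)\le\epsilon_n/q\le\epsilon_n/2$. Since $\Delta_1+q\zeta\ge\Delta$, we have $\tau\le nq\zeta/\Delta$, so the last term is at most $\frac32\epsilon_n\,nq\zeta^2$. Finally, $2k/n\le2\epsilon_n+4q/n$. These three bounds give (ii).

(iii) Here $\epsilon_n\to0$ and $k\to\infty$, so branch (2) is taken with probability tending to one. Couple the experiment, through common errors, with the one that always takes branch (2). The latter is block-orthogonal and isotropic, so its pooled estimator has law $N(\bpsi,I/n)$. The two estimators coincide with probability tending to one. \qed

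\end{document}
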